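# Lagrangian Obstruction to Model-Free Loss Minimization (with Applications to Q-Function Learning)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Bellman optimal value can be learned exactly by minimizing a model-free loss on single transitions, and answers no. The argument uses the Bellman equation to constrain every possible loss. Under a regularity condition that requires neither convexity nor differentiability, a minimizer that determines the Bellman value of a finite-horizon MDP generically determines the whole transition kernel. For discounted MDPs with $S$ states and $A$ actions, at least $(A-\frac12)S(S+1)$ parameters are necessary. For policy evaluation, a new loss attains this bound exactly. The paper then shows that smooth nondegenerate losses need $\Omega(S^2A)$ parameters even when only an optimal policy is wanted.

## 1 Introduction

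Sample-based learning algorithms are mostly of two kinds. Some minimize an expected loss, as regression does. Others solve a system of equations that hold in expectation, as temporal-difference (TD) learning and Q-learning do. The first kind comes with the general guarantees of stochastic gradient descent, and there is a long history of attempts to move value learning into it.

The natural candidates fail. The TD update is in general not a gradient (Barnard, 1993). The squared TD error has the wrong minimizer under stochastic transitions, and the standard correction needs two independent successors of each state-action pair (Baird, 1995). Later proposals add an adversary, use pairs of samples, or accept a bias. One can also learn the transition model by least squares and then plan, but this takes about $S^2A$ parameters, whereas a *model-free* method should store $o(S^2A)$ numbers (Strehl et al., 2006).

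These failures concern particular objectives, and they leave the underlying question open. *Is there any loss on single transitions, possibly with auxiliary parameters, that is model-free and whose minimizer determines the Bellman optimal value?*

Our obstruction can be stated in terms of the nonlinear Lagrangian of Huang (2022), which attaches a multiplier to each Q-form Bellman constraint and keeps the maximum over actions inside the expectation. Huang used it to design objectives. We use the Bellman equation to constrain all of them: the optimal loss vectors of any consistent objective form a surface, and that surface must be tangent to the Lagrangian at *every* multiplier.

Our main result is that this tangency forces the loss to learn the transition kernel (Section 3). The answer to the question is therefore negative.

Secondly, we find the exact number of parameters needed for finite-horizon control and for discounted policy evaluation. The latter needs exactly half as many as the model has. We also extend the lower bound to on-policy data and to multi-step losses (Section 4).

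Lastly, a Q-function can have an optimal greedy policy without being the Bellman value. We show that this freedom does not rescue smooth nondegenerate losses (Section 5).

## 2 Problem Formulation

An MDP has non-terminal states $1,\dots,S$ and actions $1,\dots,A$. It has two terminal states, $\top$ with reward 1 and $\bot$ with reward 0, and no other rewards. Lower bounds for this class apply to every class that contains it.

We write $x=(s,a)$ for a state-action pair and $p(x,y)$ for its probability of moving to $y$. A kernel $p$ is treated as a vector with coordinates $y\ne\bot$. Fix $\gamma\in(0,1]$ and define

$$U_Q(\top)=1,\quad U_Q(\bot)=0,\quad U_Q(s)=\gamma\max_aQ(s,a),\qquad \mathcal B_pQ(x)=\sum_yp(x,y)U_Q(y).$$

Let $\mathcal P_{\rm all}$ consist of the kernels with $p(x,\top),p(x,\bot)>0$ for all $x$. For these, $\mathcal B_p$ is a monotone contraction. Its fixed point $Q_p$ is the **Bellman value**, and it is continuous in $p$.

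A **loss** is a real function $\ell(w;x,y)$ of a parameter $w\in\mathcal W$ and one transition. It has **$D$ parameters** if $\mathcal W$ lies in $\mathbb R^D$ or in a $D$-dimensional manifold. Given a fixed sampling distribution $\mu>0$, which the designer may know, its risk is

$$L(w,p)=\sum_{x,y}\mu(x)\,p(x,y)\,\ell(w;x,y).$$

The loss is **consistent** on a class of kernels if, for each $p$ in the class, minimizers of $L(\cdot,p)$ exist and a fixed decoder maps all of them to $Q_p$. The decoder is arbitrary, and the loss may depend on all of $w$ at every transition.

Counting parameters needs some regularity, since one real number can store the digits of a whole kernel. We call a loss **regular** if it satisfies at least one of the following conditions.

- **(R1)** It is continuous in $w$, and a minimizer $w(p)$ can be chosen continuously in $p$. For a continuous loss this holds, for example, if $\mathcal W$ is compact and minimizers are unique.
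- **(R2)** The set $\mathcal W\subseteq\mathbb R^D$ and the function $\ell$ are definable in an o-minimal structure on the real field.

By Wilkie (1996), (R2) covers every finite formula built from arithmetic, $\exp$, $\log$, $\max$ and case distinctions. In particular it covers the usual neural network objectives, whose minimizers are not unique.

A **family** $\mathcal P\subseteq\mathcal P_{\rm all}$ is a nonempty, relatively open, convex subset of an affine space. We denote its direction space by $E$ and put $N=\dim E$. Let $\mathcal X_j$ be the set of pairs that, throughout $\mathcal P$, cannot move to a state numbered below $j$. The family is **triangular** if:

- **(T1)** each probability $p(x,\top)$ can be varied on its own, that is, its coordinate vector lies in $E$;
- **(T2)** for every $p\in\mathcal P$ and every $s$, some optimal action $a$ has $(s,a)\in\mathcal X_{s+1}$.

The main example is the **finite-horizon family**. It has $H$ layers of $n$ states, and each pair has arbitrary positive probabilities of moving to $\top$, to $\bot$ and to each state of the next layer.

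## 3 A Lagrangian Obstruction

We use the Lagrangian of Huang (2022), with its first term spread over all pairs:

$$\mathcal L_p(Q,\lambda)=\sum_x\mu(x)\Big[Q(x)+\lambda(x)\big(\mathcal B_pQ(x)-Q(x)\big)\Big].$$

It is nonlinear in $Q$ but affine in $p$, so one transition estimates it without bias. The following standard fact shows that a model-free *saddle-point* problem exists, with $2SA$ parameters.

**Proposition 1.** *The problem $\min_Q\max_{\lambda\ge0}\mathcal L_p$ has a saddle point, and every saddle point has $Q=Q_p$.*

*Proof.* The inner supremum is finite exactly when $Q\ge\mathcal B_pQ$, which by iteration implies $Q\ge Q_p$. So $Q_p$ is the unique solution of this convex program. The point $Q_p+1$ is strictly feasible, so an optimal multiplier exists. ∎

Our question is whether the maximizing player can be removed. Take any consistent loss on a family and let

$$\Phi(p)=-\min_wL(w,p).$$

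This function is convex, being a maximum of affine functions. If two kernels share a minimizer, then $\Phi$ is affine between them. The next lemma says that the Lagrangian cannot distinguish two such kernels.

**Lemma 2.1.** *If $\Phi$ is affine on $[p,p+\xi]$, then $Q_{p+\xi}=Q_p$, and $\mathcal L_{p+\xi}(Q_p,\lambda)=\mathcal L_p(Q_p,\lambda)$ for all $\lambda$. The latter identity is equivalent to*

$$\xi(x,\top)+\sum_s\xi(x,s)\,U_{Q_p}(s)=0\qquad\text{for all }x.\tag{1}$$

*Proof.* Let $w$ be a minimizer at the midpoint. On the segment, $\Phi+L(w,\cdot)$ is affine and nonnegative, and it vanishes at the midpoint. Hence $w$ is a minimizer at both ends, and consistency gives $Q_{p+\xi}=Q_p$. Subtracting the two Bellman equations gives (1). ∎

The $SA$ equations (1) leave many directions $\xi$ available at any one kernel. They cannot, however, be fitted together across neighboring kernels.

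**Theorem 2.** *Let a regular loss with $D$ parameters be consistent on a triangular family $\mathcal P$ of dimension $N$. Then:*

1. *There is a dense $G_\delta$ set $G\subseteq\mathcal P$ such that a minimizer at any $p\in G$ is not a minimizer at any other kernel in $\mathcal P$.*
2. *$D\ge N$.*

*Proof idea:* Near a suitable kernel, the gradients $\nabla\Phi(p)$ form a Lipschitz surface whose normals are the directions along which $\Phi$ is affine. By Lemma 2.1, its tangent space contains the $p$-gradient of $\mathcal L_p(Q,\lambda)$ at $Q=Q_p$, for every $\lambda$.

Consider a pair with value $r+\gamma P\theta$, where $\theta$ is the value of a successor that terminates immediately. The successor's multiplier gives a *constant* tangent direction. So the surface contains parallel line segments, and its tangent space is the same all along each one. But $\theta$ changes along such a segment. The first pair's multiplier then puts $(1,\gamma\theta)$ in one tangent space for different values of $\theta$, which forces the loss to learn $r$ and $P$ separately.

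Backward induction recovers the whole kernel, and the Borsuk–Ulam theorem gives $D\ge N$. Appendix A has the complete proof. ∎

In other words, on $G$ a different decoder reads the transition model from the same minimizer.

## 4 Smallest Consistent Losses

### 4.1 Parameter counts

**Theorem 3.** *Let $D^*$ be the least number of parameters of a regular consistent loss.*

1. *On the finite-horizon family, $D^*=(H-1)nA(n+1)+nA$.*
2. *On $\mathcal P_{\rm all}$, $\ (A-\frac12)S(S+1)\le D^*\le AS(S+1)$.*
3. *On $\mathcal P_{\rm all}$ with $A=1$ (policy evaluation), $D^*=\frac12S(S+1)$.*

*Proof idea:* The lower bounds apply Theorem 2 to a large triangular family. The upper bounds in (1) and (2) come from fitting the kernel by least squares.

For (3), the parameter is an $S\times(S+1)$ matrix $O$ with orthonormal rows $O_s$, and the loss is

$$\ell(O;s,y)=-\langle O_s,m(s,y)\rangle,\qquad m(s,y)=\begin{cases}e_s-\gamma e_y&y\text{ non-terminal},\\ e_s-e_{S+1}&y=\top,\\ e_s&y=\bot.\end{cases}\tag{2}$$

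Its minimizer is the orthogonal factor in the polar decomposition of the Bellman system. That factor has the same null space as the system, and the null space determines the value. See Appendix B.1. ∎

Part (3) also shows that the conclusion of Theorem 2 can fail without (T2).

### 4.2 Applications to other sampling schemes

Transitions are often collected by running a behavior policy $\beta$, which we take to be fixed and of full support. The **on-policy risk** is the expected sum of $\ell$ over one episode, from a fixed initial distribution. A **$k$-step loss** instead sees a window that starts at $x\sim\mu$ and follows $\beta$ for $k$ transitions or until termination.

**Proposition 4.** *Consider regular losses with $D$ parameters.*

1. *Consistency on $\mathcal P_{\rm all}$ under the on-policy risk requires $D\ge(A-\frac12)S(S+1)-S$.*
2. *For $k\le S/2$, consistency of a $k$-step loss on all acyclic MDPs requires $D\ge S^2A/(8k)$.*

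The proof is in Appendix B.2. The obstruction disappears once the loss sees a whole episode. Our construction resembles the maximin principle of Huang (2022), that $Q_p$ is the largest function satisfying $Q\le\mathcal B_pQ$.

**Proposition 5.** *On acyclic MDPs with known $\beta$, there is a consistent polynomial loss on whole episodes with at most $2SA$ parameters.*

*Proof.* The parameters are $q\in[0,1]^{SA}$ and a stochastic policy $\pi$. For an episode that starts at $x_0\sim\mu$ and has $T$ transitions, put

$$Z_\pi=\gamma^{T-1}\mathbf 1[\text{it ends in }\top]\prod_{t=1}^{T-1}\frac{\pi(a_t|s_t)}{\beta(a_t|s_t)},\qquad \ell=q(x_0)^2-2q(x_0)Z_\pi.$$

The conditional mean of $Z_\pi$ is the policy value $Q^\pi(x_0)$. The risk is therefore $\sum_x\mu(x)[(q-Q^\pi)^2-(Q^\pi)^2](x)$. We have $0\le Q^\pi\le Q_p$, with $Q^\pi=Q_p$ for a greedy $\pi$. So every minimizer has $q=Q_p$. ∎

## 5 Bellman Values vs Optimal Q-Functions

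A loss might avoid Theorem 2 by learning some other Q-function with an optimal greedy policy. Call a loss **policy-consistent** if minimizers exist and a fixed decoder maps each of them to an optimal action at every state.

Call a loss **smooth and nondegenerate** if $\mathcal W\subseteq\mathbb R^D$ is open, $\ell$ is $C^3$ in $w$, and there is a continuous choice of minimizers at which $\nabla_w^2L$ is invertible. Every $C^3$ loss on $\mathbb R^D$ with strongly convex risk qualifies, but convexity is not required.

**Theorem 6.** *A smooth and nondegenerate loss that is policy-consistent on $\mathcal P_{\rm all}$ has*

$$D\ \ge\ (A-1)\left\lfloor (S-1)^2/4\right\rfloor.$$

*Proof idea:* Equation (1) is now available only for tied optimal actions. We start from a two-step MDP in which all actions tie, and release the ties one at a time. Releasing a tie and changing the second-step values must commute, because the third derivative of $\Phi$ is symmetric. With $n$ second-step states, this forces $n-1$ further directions into the range of the Hessian of $\Phi$ at each release. That Hessian has rank at most $D$. See Appendix C. ∎

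Our bounds concern exact consistency. In the finite-horizon family, weighting the squared TD error of layer $h$ by $\varepsilon^{H-h}$ gives a model-free loss whose bias vanishes as $\varepsilon\to0$, though so does the weight on the early layers. We leave open the factor $1-\frac1{2A}$ in Theorem 3(2) for $A\ge2$, and whether Theorem 6 extends to all regular losses.

## 6 Related works

Sutton and Barto (2018, Sections 11.5–11.6) review the difficulties of gradient descent on the Bellman error. Antos et al. (2008) and Dai et al. (2018) avoid double sampling through an inner maximization. Feng et al. (2019) give a loss on pairs of transitions. The convex program of Lu et al. (2021) is designed for deterministic systems, and the empirical convex loss of Bas-Serrano et al. (2021) is biased under stochastic transitions. Lee and Yang (2026) analyze the stationary points of the exact Bellman residual for control. Ollivier (2018) shows that TD is a gradient method for reversible chains, and Parr et al. (2008) relate linear fixed-point methods to linear models. We know of no earlier lower bound beyond order $SA$ that applies to general losses with auxiliary parameters.

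In the language of property elicitation (Lambert et al., 2008; Frongillo and Kash, 2021), we compute an elicitation complexity of the Bellman value. The first half of Lemma 2.1 is the usual level-set argument. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) obtain lower bounds from affine subspaces inside level sets. Their method cannot exceed $SA$ here, since fixing $Q_p$ imposes only $SA$ affine equations. Frongillo and Kash (2015) showed that convex level sets do not suffice for vector properties. Using the symmetry of derivatives to constrain losses goes back to Osband (1985) and Fissler and Ziegel (2016), and our proofs build on that idea.

The closest result to Theorem 6 is by Laha et al. (2024), who establish the inconsistency of a class of smooth concave surrogates for two-stage decisions with one score per stage. Theorem 6 concerns single transitions, and allows arbitrary parameters and decoders. The optimization behind (2) is the orthogonal Procrustes problem (Schönemann, 1966).

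## Appendix A. Proofs of the Lagrangian Obstruction (Section 3)

Choose an origin and identify the affine hull of $\mathcal P$ with $E$. Gradients and orthogonal complements are taken in $E$, and $\Pi_K$ denotes orthogonal projection onto $K$.

Call an open ball in $\mathcal P$ **stable** if it admits a choice of minimizers for which $w(p)$ and all the values $\ell(w(p);x,y)$ are continuous. Every nonempty open subset of $\mathcal P$ contains a stable ball. This is immediate under (R1). Under (R2) it follows from definable choice and the fact that a definable map is continuous on a dense open set (van den Dries, 1998, Chapters 3 and 6).

On a stable ball, $-\nabla_pL(w,p)|_{w=w(p)}$ is a continuous selection of subgradients of $\Phi$. Hence $\Phi$ is $C^1$ there.

### A.1 The surface of gradients

Let $\mathcal U$ be a closed ball inside a stable ball. Define

$$\Phi^*(v)=\max_{p\in\mathcal U}\big[\langle v,p\rangle-\Phi(p)\big],$$

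and let $F(v)$ be the set of maximizers. The function $\Phi^*$ is convex and Lipschitz, and $\partial\Phi^*(v)=F(v)$. The set $F(v)$ is convex, and $\Phi$ is affine on it. An interior point $p$ of $\mathcal U$ lies in $F(v)$ exactly when $\nabla\Phi(p)=v$.

**Lemma 2.2.** *There are an interior point $p_0$ of $\mathcal U$, a subspace $K\subseteq E$, an open ball $\mathcal O\subseteq K^\perp$ with center $z_0$, and a Lipschitz map $h:\mathcal O\to K$ such that, with $v(z)=z+h(z)$:*

(a) *$v(z_0)=\nabla\Phi(p_0)$ and $F(v(z_0))\subseteq p_0+K$.*

(b) *For almost every $z$, the map $h$ is differentiable at $z$, and the normal space*
$$K_z=\{\zeta+Dh(z)\zeta:\zeta\in K^\perp\}^\perp$$
*is spanned by differences of points of $F(v(z))$.*

*Proof.* Call a closed disc in $\mathcal U$ *flat* if $\Phi$ is affine on it. A flat disc centered at an interior point $p$ lies in $F(\nabla\Phi(p))$, because the gap between $\Phi$ and its tangent plane is affine and nonnegative on the disc and zero at its center.

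*Step 1: choosing $p_0$.* Let $k\ge0$ be the largest integer such that, for some $\rho>0$, every point of some nonempty open set $\Omega\subseteq\mathcal U$ is the center of a flat $k$-dimensional disc of radius $\rho$.

For each positive integer $i$, the centers of flat $(k+1)$-discs of radius $1/i$ form a closed set. By maximality it has empty interior. By Baire's theorem, some $p_1\in\Omega$ is the center of no flat $(k+1)$-disc.

Let $K_1$ be the direction space of a flat $k$-disc at $p_1$, and let $\Sigma=p_1+K_1^\perp$. No flat segment in $\Sigma$ is centered at $p_1$. Otherwise its convex hull with the disc would lie in $F(\nabla\Phi(p_1))$ and contain a centered $(k+1)$-disc. Thus $(p_1,\Phi(p_1))$ is an extreme point of

$$\{(p,t):p\in\Sigma\cap\mathcal U,\ \Phi(p)\le t\le1+\max\nolimits_{\mathcal U}\Phi\}.$$

By Straszewicz's theorem, every extreme point of a compact convex set is a limit of exposed points (Rockafellar, 1970, Theorem 18.6). A sufficiently close exposed point has the form $(p_0,\Phi(p_0))$ with $p_0\in\Omega$. Its only supporting hyperplane is the tangent one, so

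$$F(\nabla\Phi(p_0))\cap\Sigma=\{p_0\}.\tag{3}$$

Let $K$ be the direction space of a flat $k$-disc at $p_0$. By (3), $K\cap K_1^\perp=\{0\}$, so $E=K\oplus K_1^\perp$. Suppose $p_0+a+b\in F(\nabla\Phi(p_0))$ with $a\in K$ and $b\in K_1^\perp$. Mixing it with the disc point $p_0-\epsilon a$ puts $p_0+\frac{\epsilon}{1+\epsilon}b$ in the same set. Then (3) gives $b=0$. Hence $F(\nabla\Phi(p_0))\subseteq p_0+K$.

*Step 2: constructing $h$.* For $p\in\Omega$, let $K(p)$ be the direction space of a flat $k$-disc of radius $\rho$ centered at $p$. Any limit of these discs as $p\to p_0$ is flat and centered at $p_0$. By Step 1, $K(p)\to K$.

Let $d=\nabla\Phi(p)-\nabla\Phi(p')$, and let $a\in K(p)$ with $|a|\le\rho$. Adding the optimality inequalities for $p+a\in F(\nabla\Phi(p))$ and $p'\in F(\nabla\Phi(p'))$ gives $\langle d,p+a-p'\rangle\ge0$. Therefore

$$\rho\,|\Pi_{K(p)}d|\le|d|\,|p-p'|.$$

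For $p,p'$ in a small closed ball $B\subseteq\Omega$ around $p_0$, this gives $|\Pi_Kd|\le|d|/2$. So $\nabla\Phi(B)$ is the graph of a Lipschitz map $h$ from a subset of $K^\perp$ to $K$.

Put $z_0=\Pi_{K^\perp}\nabla\Phi(p_0)$. On $B\cap(p_0+K^\perp)$, the function $\Phi-\langle z_0,\cdot\rangle$ has the unique minimizer $p_0$. For $z$ near $z_0$, the function $\Phi-\langle z,\cdot\rangle$ therefore has a minimizer $p$ in the relative interior, where $\Pi_{K^\perp}\nabla\Phi(p)=z$. So the domain of $h$ contains a ball $\mathcal O$ around $z_0$. This proves (a).

*Step 3: the normal spaces.* By Rademacher's theorem, $h$ and $\Phi^*\circ v$ are both differentiable at almost every $z$. Fix such a $z$. For each $q\in F(v(z))$, the function $z'\mapsto\langle v(z'),q\rangle-\Phi^*(v(z'))$ attains its maximum $\Phi(q)$ at $z$.

Differentiating shows that $\langle\zeta+Dh(z)\zeta,q\rangle$ does not depend on $q$. So differences of points of $F(v(z))$ lie in $K_z$. They span it, because $\dim K_z=k$ and $F(v(z))$ contains a $k$-disc. ∎

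### A.2 Proof of Theorem 2

We first show that $K=\{0\}$ in Lemma 2.2.

By Lemma 2.1, the vector $U_{Q_p}$ is the same for all $p\in F(v(z))$. Call it $U_z$. It is continuous in $z$, since $\mathcal U$ is compact, $F$ has a closed graph and $Q_p$ is continuous. Lemmas 2.1 and 2.2 give, for almost every $z$,

$$\xi(x,\top)+\sum_s\xi(x,s)U_z(s)=0\qquad\text{for all }x\text{ and all }\xi\in K_z.\tag{4}$$

We prove the following claim for $j=S+1,S,\dots,1$.

> $(I_j)$ For almost every $z$ in some ball $\mathcal O_j$ centered at $z_0$, every $\xi\in K_z$ vanishes on the rows $x\in\mathcal X_j$.

Rows in $\mathcal X_{S+1}$ have no non-terminal entries, so (4) gives $(I_{S+1})$. Now assume $(I_{j+1})$.

*Step 1: the surface contains parallel flats.* Let $J$ be the orthogonal complement of $\{\xi\in E:\xi\text{ vanishes on }\mathcal X_{j+1}\}$. By $(I_{j+1})$, $J$ lies in the tangent space $K_z^\perp$ almost everywhere on $\mathcal O_{j+1}$.

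For $l\in J$, write $l'=\Pi_{K^\perp}l$. Then $Dh(z)l'=\Pi_Kl$ almost everywhere. Since $h$ is Lipschitz, we can integrate along almost every line in direction $l'$ and extend by continuity. This gives

$$v(z+l')=v(z)+l\qquad\text{whenever }z,\ z+l'\in\mathcal O_{j+1}.\tag{5}$$

In particular $K_{z+l'}=K_z$ wherever $h$ is differentiable.

Fix $\epsilon>0$ smaller than half the radius of $\mathcal O_{j+1}$. Apply (4) at $z+l'$, and use Fubini's theorem and the continuity of $U_z$. For almost every $z$ with $|z-z_0|<\epsilon$, we obtain

$$\xi(x,\top)+\sum_s\xi(x,s)U_{z+l'}(s)=0\qquad\text{for all }x,\ \xi\in K_z,\ l\in J,\ |l|\le\epsilon.\tag{6}$$

*Step 2: the later values vary along these flats.* Consider the convex function

$$l\mapsto\Phi^*(v(z)+l)-\langle l,p\rangle\qquad\text{on }\{l\in J:|l|\le\epsilon\}.$$

At $(z,p)=(z_0,p_0)$ its unique minimizer is $l=0$. Indeed, $\Phi^*(v(z_0)+l)\ge\langle v(z_0)+l,p_0\rangle-\Phi(p_0)$, with equality only if $v(z_0)+l=\nabla\Phi(p_0)$.

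Hence, for all $(z,p)$ near $(z_0,p_0)$, there is a minimizer $l$ with $|l|<\epsilon$. Its optimality condition yields $\tilde p\in F(v(z)+l)$ with $\tilde p-p\perp J$. That is, $\tilde p$ and $p$ agree on the rows in $\mathcal X_{j+1}$.

By (T2) and backward induction on $s$, those rows determine the optimal values of all states $s\ge j$. With (5), this gives $U_{z+l'}(s)=U_{Q_p}(s)$ for $s\ge j$. So for almost every $z$ near $z_0$, every $\xi\in K_z$ and every $x\in\mathcal X_j$, (6) implies

$$\xi(x,\top)+\sum_{s\ge j}\xi(x,s)U_{Q_p}(s)=0\qquad\text{for all }p\text{ near }p_0.\tag{7}$$

*Step 3: the row vanishes.* Given $Q$ near $Q_{p_0}$, keep the non-terminal entries of $p_0$ and set

$$p(x,\top)=Q(x)-\sum_sp_0(x,s)U_Q(s).$$

By (T1) this is a kernel in $\mathcal P$ near $p_0$, and its Bellman value is $Q$. So the vectors $(U_{Q_p}(s))_{s\ge j}$ in (7) fill an open set. An affine function that vanishes on an open set has zero coefficients. This proves $(I_j)$.

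Since $\mathcal X_1$ contains every pair, $(I_1)$ gives $K_z=\{0\}$ and hence $K=\{0\}$. By Lemma 2.2(a) and convexity, the tangent plane at $p_0$ meets the graph of $\Phi$ over $\mathcal P$ only at $p_0$.

*Proof of part (1).* Let $G$ be the set of points in stable balls that have this last property. Since $\mathcal U$ was arbitrary, $G$ is dense. By convexity, $p\in G$ exactly when, for every $i$, $\Phi$ lies strictly above its tangent plane on some sphere around $p$ of radius less than $1/i$. Each of these conditions is open, so $G$ is a $G_\delta$ set.

If $w$ is a minimizer at $p\in G$, then $-L(w,\cdot)$ supports $\Phi$ at $p$, so it is the tangent plane. It touches $\Phi$ nowhere else, which is the claim.

*Proof of part (2).* Suppose $D<N$. Take $p\in G$ and a sphere around it, inside a stable ball, small enough that $w(\cdot)$ maps it into one coordinate chart. By the Borsuk–Ulam theorem, $w(p+\xi)=w(p-\xi)$ for some $\xi\ne0$. The risk is affine in the kernel, so this parameter is also a minimizer at $p$. This contradicts part (1). ∎

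The proof used the form of $L$ only through the fact that it is a finite sum of loss values with weights affine in $p$.

## Appendix B. Proofs of the Parameter Counts (Section 4)

### B.1 Proof of Theorem 3

*Lower bounds.* The finite-horizon family is triangular, and its dimension is the number in part (1).

For $\mathcal P_{\rm all}$, consider the following family, in which every permitted probability is positive. Action 1 may terminate or move to a higher-numbered state, and it reaches $\top$ with probability above $1/2$. Every other action may move anywhere, and it reaches $\bot$ with probability above $1/2$.

Then $Q_p(s,1)>1/2>Q_p(s,a)$ for $a\ne1$, so the family is triangular. Its dimension is

$$\sum_{s=1}^S(S-s+1)+S(A-1)(S+1)=(A-\tfrac12)S(S+1).$$

Regularity and consistency pass to this family, so Theorem 2 applies.

*Upper bounds in (1) and (2).* Use one parameter $w(x,y')$ for each permitted $y'\ne\bot$, and the loss $\sum_{y'}(w(x,y')-\mathbf 1[y=y'])^2$. Its unique minimizer is $w=p$.

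*Upper bound in (3).* The matrices with $OO^{\mathsf T}=I_S$ form a manifold of dimension $\frac12S(S+1)$. Let $B_p$ have rows $\mu(s)\sum_yp(s,y)m(s,y)$. The risk of (2) is $-\langle O,B_p\rangle$, and

$$B_p\binom Q1=\operatorname{diag}(\mu)\,(Q-\mathcal B_pQ).$$

So $B_p$ has rank $S$, and its null space is spanned by $(Q_p,1)$.

Take a singular value decomposition $B_p=\sum_{i=1}^S\sigma_ia_ib_i^{\mathsf T}$, where all $\sigma_i>0$. Then

$$\langle O,B_p\rangle=\sum_i\sigma_i\langle O^{\mathsf T}a_i,b_i\rangle\le\sum_i\sigma_i,$$

with equality only if $O^{\mathsf T}a_i=b_i$ for all $i$. The unique minimizer is therefore $O=(B_pB_p^{\mathsf T})^{-1/2}B_p$. It is continuous in $p$ and has the same null space as $B_p$. The decoder returns the first $S$ coordinates of the null vector whose last coordinate is 1. ∎

### B.2 Proof of Proposition 4

(1) Take the triangular family of B.1 and any kernel in it. Let $\nu(s)$ be the expected number of visits to $s$ in an episode under that kernel, and let $\nu_0$ be the initial distribution. Restrict the family by the $S$ affine equations

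$$\nu(s')=\nu_0(s')+\sum_{s,a}\nu(s)\beta(a|s)\,p((s,a),s').$$

These equations determine the visit counts uniquely, so the sampling weights are constant on the restricted family. They do not involve the coordinates $p(x,\top)$, so the family remains triangular. Its dimension drops by at most $S$, and Theorem 2 applies.

(2) Take $n=\lfloor S/2k\rfloor$ corridors of $k$ states each, and $m=S-nk$ entry states. Entry pairs terminate or move to the first state of any corridor, with arbitrary positive probabilities. Every action inside a corridor moves one step forward. At its last state, each action terminates, with arbitrary positive probabilities of $\top$ and $\bot$.

A window of $k$ transitions contains at most one transition whose probability varies. So the risk is affine in the varying probabilities. On the entry and last states, the Bellman value equals that of a two-layer triangular family with discount $\gamma^k$.

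By Theorem 2 and the remark ending Appendix A,

$$D\ge mnA\ge\frac S2\cdot\frac S{4k}\cdot A.\qquad∎$$

## Appendix C. Proof of Theorem 6 (Section 5)

Assume $A\ge2$ and $S\ge3$, since otherwise the bound is zero.

*The family.* Take $n=\lceil S/2\rceil$ leaf states and $\lfloor S/2\rfloor$ entry states. At leaf $j$, every action reaches $\top$ with probability $\theta_j$ and otherwise reaches $\bot$. At an entry state, action 1 reaches $\top$ and $\bot$ with probability $1/2$ each.

Number the remaining $m=(A-1)\lfloor S/2\rfloor$ entry pairs by $i$. Pair $i$ reaches $\top$ with probability $r_i$, leaf $j$ with probability $P_{ij}$, and $\bot$ otherwise. The coordinates $p=(\theta,r,P)$ range over the open set where all these probabilities are positive. Put

$$\Delta_i=r_i+\gamma\langle P_i,\theta\rangle-\tfrac12,\qquad T_l=\{p:\Delta_i=0\text{ for }i\le l,\ \ \Delta_i<0\text{ for }i>l\}.$$

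Each $T_l$ is a nonempty smooth manifold. Let $e_j$ be the coordinate vector of $\theta_j$, and define $u_i(\theta)$ by

$$\langle u_i(\theta),\xi\rangle=\xi_{r_i}+\gamma\langle\xi_{P_i},\theta\rangle.$$

This is the left side of (1) for pair $i$.

*The Hessian.* Write $L(w,p)=c(w)-\langle g(w),p\rangle$. By the implicit function theorem, $w(p)$ is $C^2$. Since $\nabla\Phi(p)=g(w(p))$, the function $\Phi$ is $C^3$, and

$$\nabla^2\Phi=Dg\,(\nabla^2_wL)^{-1}Dg^{\mathsf T}.$$

The middle factor is positive definite, so the null space of $\nabla^2\Phi$ is that of $Dg^{\mathsf T}$. For $\xi$ in this null space, $w(p)$ remains a critical point of $L(\cdot,p+t\xi)$. Local uniqueness of the critical point gives $w(p+t\xi)=w(p)$ for small $|t|$.

Let $M(p)=\nabla^2(\Phi+|\theta|^2)$, with null space $\mathcal N(p)$ and range $\mathcal V(p)$. Then $\dim\mathcal V(p)\le D+n$. Every $\xi\in\mathcal N(p)$ is a null vector of $\nabla^2\Phi$ with $\xi_\theta=0$, so $e_j\in\mathcal V(p)$ for all $j$. We claim also that

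$$u_i(\theta)\in\mathcal V(p)\qquad\text{for }p\in T_l,\ i\le l.\tag{8}$$

To see this, take $\xi\in\mathcal N(p)$. All action values are affine in $t$ along $p+t\xi$, and the decoded action stays optimal for both signs of $t$. So all actions tied with it at $p$ have the same slope. These include action 1, whose slope is zero. Hence $\langle u_i(\theta),\xi\rangle=0$.

*A differentiation rule.* Let $p_t$ be a $C^1$ curve from $p$ with initial velocity $b$. Let $f_t$ be $C^1$, with $f_0=M(p)a$ and $f_t\in\mathcal V(p_t)$ for small $t>0$. Suppose $\xi_t\in\mathcal N(p_t)$ converges to $\xi$ along a sequence $t\downarrow0$. Dividing $\langle f_t-M(p_t)a,\xi_t\rangle=0$ by $t$ and passing to the limit gives

$$\langle\dot f_0,\xi\rangle=\nabla^3\Phi(p)[a,b,\xi].\tag{9}$$

*The induction.* Let $\Pi_l$ project onto the blocks $P_i$ with $i>l$. We show, for $l=m,m-1,\dots,0$, that some $p\in T_l$ satisfies

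$$\dim\Pi_l\mathcal V(p)\ge(m-l)(n-1).\tag{10}$$

This is trivial for $l=m$. Suppose it holds for some $l\ge1$. Matrix rank is lower semicontinuous, so (10) holds on a relatively open subset of $T_l$. Choose $p$ there with $\operatorname{rank}M(p)$ maximal. Then $\mathcal N$ varies continuously on $T_l$ near $p$.

Let $\mathcal C$ be the span of the $e_j$ and of the $u_i(\theta)$ with $i\le l$. By (8), $\mathcal C\subseteq\mathcal V(p)$, so the pseudoinverse $M(p)^+$ is positive definite on $\mathcal C$. The $e_j$ and $\nabla\Delta_i$ ($i\le l$) form another basis of $\mathcal C$. Therefore, for any prescribed values of $a_\theta$ and $\langle\nabla\Delta_i,a\rangle$ ($i\le l$), there is a unique $a\in M(p)^+\mathcal C$ taking them, and it depends linearly on them. We choose two such vectors.

The first is $a^*$, with $a^*_\theta=0$, $\langle\nabla\Delta_i,a^*\rangle=0$ for $i<l$, and $\langle\nabla\Delta_l,a^*\rangle=-1$. Write

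$$M(p)a^*=\sum_j\alpha_j^*e_j+\sum_{i\le l}\lambda_i^*u_i(\theta).$$

Then $0<\langle M(p)a^*,a^*\rangle=-\lambda_l^*$, so $\lambda_l^*\ne0$. Also $p+ta^*\in T_{l-1}$ for small $t>0$. Along some sequence $t\downarrow0$, the spaces $\mathcal N(p+ta^*)$ converge to a subspace $\mathcal N_+\subseteq\mathcal N(p)$.

The second is $a$, with $a_\theta=\eta$ and $\langle\nabla\Delta_i,a\rangle=0$ for all $i\le l$. We restrict $\eta\in\mathbb R^n$ so that the coefficient of $u_l(\theta)$ in $M(p)a$ is zero. This leaves a subspace of dimension at least $n-1$.

Fix $\xi\in\mathcal N_+$. Along $p+ta^*$ the vector $\theta$ is constant, so by (8) the constant vector $M(p)a$ stays in $\mathcal V$. Rule (9) gives

$$\nabla^3\Phi(p)[a,a^*,\xi]=0.$$

Next take a curve in $T_l$ with velocity $a$, and put $f_t=\sum_j\alpha^*_je_j+\sum_{i\le l}\lambda_i^*u_i(\theta_t)$. Since $\mathcal N$ is continuous along this curve, (8) and (9) give

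$$\nabla^3\Phi(p)[a^*,a,\xi]=\gamma\sum_{i\le l}\lambda_i^*\langle\xi_{P_i},\eta\rangle.$$

The two left sides are equal by symmetry. So $\mathcal V_+=\mathcal N_+^\perp$ contains the vector whose block $P_i$ is $\lambda_i^*\eta$ for $i\le l$ and whose other entries are zero.

These vectors are annihilated by $\Pi_l$, and their blocks $P_l$ span at least $n-1$ dimensions. Since $\mathcal V_+\supseteq\mathcal V(p)$,

$$\dim\Pi_{l-1}\mathcal V_+\ge(m-l)(n-1)+(n-1).$$

The same inequality holds for $\mathcal V(p+ta^*)$ far enough along the chosen sequence. This proves (10) for $l-1$.

At $l=0$, the space $\mathcal V(p)$ also contains the $n$ vectors $e_j$, which $\Pi_0$ annihilates. Hence $D+n\ge m(n-1)+n$, and

$$D\ge(A-1)\lfloor S/2\rfloor\big(\lceil S/2\rceil-1\big)=(A-1)\left\lfloor(S-1)^2/4\right\rfloor.\qquad∎$$
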